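# How Dimension Limits the Quantum Speedup of Local Markov Chains on a Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a smoothness assumption, the multi-level approach prepares the coherent stationary state of a discretized Markov chain from its coarser Ulam–Galerkin projections. We ask what the grid and its hierarchy provide without that assumption. Consider reversible chains with spectral gap at least $\delta$ that move only between touching cells of a grid of fixed dimension $d\ge2$. Given one classical sample from the stationary distribution, we prove that the worst-case number of quantum queries to the transition matrix is $\tilde\Theta(\delta^{-(d+4)/10})$. The lower bound holds even when every coarser level is known exactly. Thus the quadratic speedup fails in each of these dimensions, and the exponent is below the classical value $1$ exactly when $d\le5$. The upper bound comes from an algorithm that uses one sample and $\tilde O(N^{1/5}\delta^{-2/5})$ row queries for any reversible chain on $N$ states.

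## 1 Introduction

Quantum walks [2] recognize the state $|\pi\rangle=\sum_x\sqrt{\pi(x)}|x\rangle$ of a reversible chain in about $\delta^{-1/2}$ steps, whereas classical relaxation takes $\delta^{-1}$ steps. Preparing this state at the same cost usually requires a warm start, for instance from a slowly varying sequence of chains [3, 4]. Li [1] obtains such a sequence by varying the resolution $h$ of an Ulam–Galerkin projection. That analysis assumes smooth densities and reversible coarse chains with comparable gaps.

Without a warm start, the known bounds involve the number $N$ of states. Orsucci, Briegel and Dunjko [5] use $\tilde O(N^{1/4}\delta^{-1/2})$ walk steps, given a few classical samples. Apers [6] grows a seed set and obtains $\tilde O(N^{1/3}\delta^{-1/3})$ for simple random walks of bounded degree, leaving general chains open. Heidari et al. [7] give a bound in terms of the whole spectrum, which is $\tilde O(\sqrt{N/\delta})$ in the worst case.

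The chains in [1] have two further features: their states are cells of a $d$-dimensional grid, and they come with a hierarchy of coarser chains. If the dynamics is also local, one might hope that these features alone yield a warm start. This paper determines their worth. Our main finding (Theorem 1) is that, for local reversible chains in fixed dimension $d\ge2$ and with one classical sample, the query complexity is $\tilde\Theta(\delta^{-(d+4)/10})$, with or without the coarse levels. On such grids the bounds of [5] and [6] give the exponents $(d+4)/8$ and $(d+2)/6$. Our algorithm reads numerical transition probabilities, and we count queries only.

The algorithm combines the seed sets of [6] with the choice between two initial states in [5]. The new element is a single potential-theoretic quantity that controls both options for arbitrary weights. The lower bound uses the hidden-component idea of Ambainis, Childs and Liu [8], which Kayal, Sen and Szabó [9] recently made tight for expansion testing. Here the hidden graph must also fit into a grid, belong to an irreducible chain, and leave no trace on coarser levels.

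*Problem Setup. —* Let $n=2/h$ be a power of two, and identify the cells of $[-1,1]^d$ with the sites $S_h=\{0,\dots,n-1\}^d$. A stochastic matrix $P$ on $S_h$ is *local* if $P(x,y)=0$ whenever $\|x-y\|_\infty>1$. Diagonal moves are allowed. Its Ulam–Galerkin projection is
$$P_{2h}(I,J)=2^{-d}\sum_{x\in I}\sum_{y\in J}P(x,y),$$
where $I,J$ are aligned blocks of side 2. This matrix determines all coarser levels.

We are promised that $P$ is irreducible and reversible, with $1-\lambda_2(P)\ge\delta$ for a known $\delta\le1/2$. A *row query* returns $P(x,\cdot)$, and may be made in superposition over $x$. Two queries implement the isometry $\mathcal V|x\rangle=\sum_y\sqrt{P(x,y)}|x,y\rangle$, so a lower bound on row queries also bounds quantum walk steps.

*Problem:* Output a state $\rho$ with $\langle\pi|\rho|\pi\rangle\ge2/3$.

Constants may depend on $d$. Tildes hide powers of $\log(N/\delta)$, and on the grid only powers of $\log(1/\delta)$. We write $\pi_*=\min_x\pi(x)$.

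*Standard tools. —* The matrix $D=\mathcal V^\dagger\,\mathrm{Swap}\,\mathcal V$ has entries $\sqrt{P(x,y)P(y,x)}$ and norm at most 1 for every stochastic $P$. For reversible $P$ it is similar to $P$.

**Lemma 1.** *For each $q$ there is a polynomial $\Phi$ of degree $q$, bounded by 1 on $[-1,1]$, such that $\|\Phi(D)-|\pi\rangle\langle\pi|\|\le2^{1-q\sqrt\delta}$ under the promise.*

Indeed, take $\Phi(t)=\mathsf T_q\big(\frac{2t+\delta}{2-\delta}\big)/\mathsf T_q\big(\frac{2+\delta}{2-\delta}\big)$ with $\mathsf T_q$ the Chebyshev polynomial. The denominator is at least $\frac12(1+\sqrt\delta)^q$.

We use two algorithmic facts. First, let a real polynomial of degree $q$ be bounded by 1 on $[-1,1]$. With $O(q)$ calls to a block encoding, one can apply it to the singular values if it is odd, and apply half of it to a Hermitian matrix in general [10]. Second, if a circuit raises a flag with probability at least $p$, then $O(p^{-1/2})$ calls produce the flagged state with probability $0.99$ [11]. Approximation errors cost only logarithmic factors. In the algorithm we make them inverse polynomially small and suppress them.

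*Absorption and overlap. —* The next three lemmas do not use the grid. Let $N$ be a known integer, and put
$$t_0=\delta^{-1}\ln(500N),\qquad \kappa=1/(C_0t_0),$$
where $C_0$ is a large absolute constant. Call a sample $x_0\sim\pi$ *typical* if $\pi(x_0)\ge1/(100N)$.

*Localization Assumption: The sample is typical with probability at least $0.98$. From a typical sample one can name a set $W$ with $|W|\le N$ and $\sum_{y\notin W}\sqrt{\pi(y)}\le\sqrt\kappa/6$.*

This is trivial for a chain with $N$ states. Appendix A verifies it for local chains with $N=\tilde\Theta(\delta^{-d/2})$, for every $h$.

The *mortal walk* jumps according to $P$ at rate 1 and dies at rate $\kappa$. Let $\mathrm{cap}(A)$ be the probability that it visits $A$ when started from $\pi$. Started from $x$, its total time at $x$ is exponentially distributed, with some mean $\tau(x)\in[1/2,1/\kappa]$. Started from $\pi$, its expected time at $x$ is $\pi(x)/\kappa$. Hence
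$$\mathrm{cap}(x)=\frac{\pi(x)}{\kappa\tau(x)}.\tag{1}$$

Now let the walk also be absorbed at rate $\gamma$ while it is in a set $\Sigma$. Write $\alpha(x)$ for the probability, starting from $\pi$, of absorption at $x$. The following lemma turns absorption into amplitude, in the spirit of interpolated and electric walks [12, 13].

**Lemma 2.** *For a known set $\Sigma$ and $0<\gamma\le2$, a circuit with $\tilde O(\delta^{-1/2})$ queries produces a flagged copy of $|\pi\rangle$ with amplitude $\eta/2$, where*
$$\eta=\eta(\Sigma,\gamma)=\frac1{\sqrt{|\Sigma|}}\sum_{x\in\Sigma}\frac{\alpha(x)}{\sqrt{\gamma\tau(x)\,\mathrm{cap}(x)}}.\tag{2}$$

*Two kinds of seed sets. —* Let $Y_1,Y_2,\dots$ be the distinct sites visited by the mortal walk from $\pi$, in order of discovery. Put $f=\mathrm{cap}^{-1/2}$, with $f(Y_i)=0$ if $Y_i$ does not exist. Define
$$\Psi=\max_{R\ge1}\ \frac1{\sqrt R}\,\mathbb E\sum_{i\le R}f(Y_i)\ \ge\ 1.\tag{3}$$
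When $\Psi$ is large, a blindly chosen set works. When it is small, exploration finds a set of large capacity.

**Lemma 3.** *Suppose the sample is typical, and let $\Sigma$ contain each site of $W$ independently with probability $p$. For some pair $(p,\gamma)$ in a known list of polylogarithmic length, $\mathbb E\,\eta^2=\tilde\Omega(\Psi^2/N)$.*

**Lemma 4.** *Let $Q$ be a power of two, and suppose there are at least $2Q$ states. For each $s=1,2,4,\dots,2Q$, run $4Q/s$ independent walks from the sample $x_0$, each until it has seen $s$ distinct sites. With probability at least $0.85$, the set $A$ of all sites seen has $\mathrm{cap}(A)=\Omega(\min\{1,Q/\Psi^2\})$.*

*Hiding a potential from the coarse levels. —* We turn to the lower bound. Let $\Gamma=(V,E)$ be a graph. A *weighting* is a positive function $w$ on $V$ whose values at the two ends of each edge differ by a factor of exactly 2. It is encoded by the string $y\in\{0,1\}^E$ that records the heavier end of each edge. Let $\mathcal C(w)$ be the least constant such that, for all $\varphi$,
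$$\min_t\sum_aw(a)(\varphi(a)-t)^2\le\mathcal C(w)\sum_{ab\in E}\min\{w(a),w(b)\}(\varphi(a)-\varphi(b))^2.$$

We hide each bit of $y$ in the parity of a twisted pair of wires, a device familiar from lower bounds on Hamiltonian simulation [14].

**Lemma 5.** *Let $d\ge2$ and $m=2\lfloor n/(8d)\rfloor$. Let $\Gamma$ be connected, with degrees at most 5 and $2|E|\le m^{d-1}$. There are local stochastic matrices $P_\xi$, indexed by $\xi\in\{0,1\}^{E\times[m]}$, and fixed disjoint sets of $m$ sites, one for each vertex and called its stem, with the following properties.*

1. *Each row of $P_\xi$ depends on at most one bit of $\xi$, and $(P_\xi)_{2h}$ depends on none.*
2. *Suppose the parities $y_e=\bigoplus_i\xi_{e,i}$ encode a weighting $w$. Then $P_\xi$ is irreducible and reversible, with gap $\Omega(n^{-2}/(1+\mathcal C(w)))$ and $\pi_*\ge n^{-O(1)}\min w/\max w$. Each site in the stem of $a$ has probability $\Theta(w(a)/(n\,w(V)))$.*
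3. *If moreover $\mathcal C(w)$ and $\log(\max w/\min w)$ are polylogarithmic in $n$, then $\tilde O(n)$ queries produce a classical sample from $\pi$, up to total variation $1/n$.*

*The hard weightings. —* For a large integer $k$, put
$$M=8^k,\quad B=4^k,\quad \Delta=\ln^2M,\quad \theta=\Delta/B,\quad \ell_0=\lceil\ln^5M\rceil.$$
We use a fixed *host graph* $H$ on $[M]$ with degrees at most $B$. The edges at each vertex get distinct labels in $\{0,1\}^{2k}$. Build a graph $\Gamma_0$ as follows.

- Each $v\in[M]$ gets a butterfly with vertices $(v,i,u)$, where $0\le i\le2k$ and $u\in\{0,1\}^{2k}$. Join $(v,i-1,u)$ to $(v,i,u')$ when $u,u'$ agree outside bit $i$.
- A host edge $vv'$ with labels $j,j'$ joins $(v,2k,j)$ to $(v',2k,j')$.
- The butterfly vertices are the leaves of a tree with at most two children per node. All leaves have depth $K=\lceil\log_2(MB(2k+1))\rceil$. The top of the tree is joined to $(1,0,0)$.

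Subdividing every edge into $2K$ edges gives $\Gamma$, with $|E|=\tilde\Theta(2^{5k})$.

A set $U$ of butterfly vertices defines a weighting. Give weight $4^K$ to $U$, weight 1 to the other butterfly vertices, and weight $4^i$ to tree nodes of height $i$. Along a subdivided edge, start at the lighter end and double until the weight of the heavier end is reached, then alternately double and halve. Call the encoding $y(U)$. Each of its bits depends on the membership in $U$ of at most two vertices.

The set $U$ is random. Color $[M]$ independently and uniformly with $\ell$ colors, and keep each monochromatic host edge independently with probability $\theta\ell$. This gives a graph $G$. Put $r_1=0$, and choose the other $r_v\in\{0,1\}^{2k}$ independently and uniformly. Let $U_v$ consist of the *root* $(v,0,r_v)$ and the level-increasing paths from it to $(v,2k,j)$, for all labels $j$ of edges of $G$ at $v$. With $V_0$ the color class of vertex 1, define
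$$U^0=\bigcup_{v\in V_0}U_v,\qquad U^{\rm all}=\bigcup_{v\in[M]}U_v.$$
Call $G$ *good* if $G[V_0]$ has degrees at most $2\Delta$, and every $X\subset V_0$ with $|X|\le|V_0|/2$ has at least $|X|$ edges leaving it.

**Lemma 6.** *There is a host $H$ in which every set $X$ with $|X|\le M/B$ spans at most $2|X|\ln M$ edges, and for which $G$ is good with probability at least $1-1/M$ for both $\ell=1$ and $\ell=\ell_0$. If $G$ is good, the weighting defined by $U^0$ has $\mathcal C(w)=\log^{O(1)}M$ and $4^K\le w(V)=O(M4^K\ln^4M)$.*

We fix this host. Polynomials of low degree can detect neither the number of colors nor the presence of the other color classes.

**Lemma 7.** *Let $1\le T\le\sqrt B/4$. All polynomials below have degree at most $T$ and map $\{0,1\}^E$ to $[0,1]$.*

1. *For polynomials $F_r$ depending on $r$, the values of $\mathbb E\,F_r(y(U^{\rm all}))$ for $\ell=1$ and $\ell=\ell_0$ differ by $\tilde O(T^2/B)$.*
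2. *Let $\ell=\ell_0$, and condition on the colors, $G[V_0]$ and $(r_v)_{v\in V_0}$. For any polynomial $F$ determined by these data, $|\mathbb E\,F(y(U^{\rm all}))-F(y(U^0))|=\tilde O(T^2/B)$.*

*Overall Query Complexity. —* We can now state and prove the main result.

**Theorem 1.** *Fix $d\ge2$.*

*(a) For every $h$ and every local, irreducible, reversible chain on $S_h$ with gap at least $\delta$, the Problem can be solved with one sample from $\pi$ and $\tilde O(\delta^{-(d+4)/10})$ row queries.*

*(b) For every small $\delta$ there is a family of such chains, with $h=\tilde\Theta(\sqrt\delta)$ and $\pi_*\ge\delta^{O(1)}$, on which the Problem requires $\tilde\Omega(\delta^{-(d+4)/10})$ row queries. This holds even if the algorithm is given all coarser projections and polylogarithmically many samples from $\pi$.*

By Appendix A, part (a) is the case $N=\tilde\Theta(\delta^{-d/2})$ of the following statement.

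**Theorem 2.** *Let $P$ be irreducible and reversible with gap at least $\delta$. Suppose it has $N$ states, or satisfies the Localization Assumption with some $N\ge\delta^{-1/2}$. Then one sample from $\pi$ and $\tilde O(N^{1/5}\delta^{-2/5})$ row queries solve the Problem.*

*Proof.* Let $Q$ be the least power of two with $Q^5\ge N\delta^{-2}$. If there are fewer than $2Q$ states, read the whole chain. Otherwise $N\ge\delta^{-1/2}$ under either hypothesis, so $Q\ge\delta^{-1/2}$. A circuit from Lemma 2 with success probability $\tilde\Omega(1/(\delta Q^2))$ can therefore be amplified with $\tilde O(Q)$ queries. We amplify each circuit described below with this budget, and stop at the first success.

Suppose $\Psi^2\ge\delta Q^3$. Prepare the random set $\Sigma$ of Lemma 3 in superposition, which needs no queries, and apply Lemma 2 controlled on it. If the sample is typical, one of the listed pairs has success probability $\tilde\Omega(\delta Q^3/N)=\tilde\Omega(1/(\delta Q^2))$.

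Suppose $\Psi^2<\delta Q^3$. With probability $0.85$, Lemma 4 finds a set $A$ with $\mathrm{cap}(A)=\Omega(1/(\delta Q^2))$, using $\tilde O(Q)$ queries. Detailed balance along the explored paths gives all ratios of $\pi$ within $A$. Collapse $A$ to one state $*$, with
$$\bar P(x,*)=P(x,A),\qquad \bar P(*,\cdot)=\sum_{x\in A}\frac{\pi(x)}{\pi(A)}P(x,\cdot).$$
This chain is reversible, and its rows cost $O(1)$ queries. Its gap is at least $\delta$, by restricting the variational formula to functions constant on $A$. The capacity of $*$ is $\mathrm{cap}(A)$.

Apply Lemma 2 to $\bar P$ with $\Sigma=\{*\}$, trying all powers of two $\gamma\in[\kappa,2]$. For one of them $\gamma\tau(*)\in[1,2)$, so $\alpha(*)\ge\mathrm{cap}(A)/2$ and $\eta^2\ge\mathrm{cap}(A)/8$. Finally map $|*\rangle$ to $\sum_{x\in A}\sqrt{\pi(x)/\pi(A)}|x\rangle$.

In either case we obtain a flagged copy of $|\pi\rangle$ with probability at least $0.8$. ∎

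*Proof of Theorem 1(b).* Given $n$, take the largest $k$ allowed by Lemma 5, so that $\sqrt B=\tilde\Omega(n^{(d-1)/5})$. The family consists of all $P_\xi$ with parities $y(U^0)$, for good $G$ and $\ell\in\{1,\ell_0\}$. By Lemmas 5 and 6 their gaps are at least $n^{-2}/\log^{O(1)}n$. Choose the largest $n$ for which this bound is at least $\delta$.

Suppose $Q$ queries suffice. The coarse levels are the same throughout the family, so they can be built into the algorithm. By Lemma 5(3), the samples can be simulated. This gives an algorithm with $Q'=Q+\tilde O(n)$ queries and fidelity at least $1/2$ on the family.

Run it on an arbitrary $\xi$, and call its output $\rho(\xi)$. Take $q=\tilde O(n)$ in Lemma 1 so that the error is at most $1/M$, and put
$$\sigma(\xi)=\Phi(D_\xi)\,\rho(\xi)\,\Phi(D_\xi).$$
For every $\xi$, this matrix is positive semidefinite with trace at most 1. By the polynomial method [15], its entries have degree at most $2Q'+4q$ in $\xi$.

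Let $\bar\sigma(y)$ be its average over all $\xi$ with parities $y$. A Fourier character of $\xi$ averages to zero unless its support is a union of whole blocks $\{e\}\times[m]$. So $\bar\sigma$ has degree at most
$$T=\lceil(2Q'+4q)/m\rceil.$$
We claim $T=\tilde\Omega(\sqrt B)$, and may assume $T\le\sqrt B/4$.

Let $|\psi_r\rangle$ be the uniform superposition over the stems of the $M$ roots, and put $F_r(y)=\langle\psi_r|\bar\sigma(y)|\psi_r\rangle$.

For $\ell=1$ we have $U^{\rm all}=U^0$. If $G$ is good, Lemmas 5 and 6 give $|\langle\psi_r|\pi\rangle|^2=\Omega(M4^K/w(V))=\Omega(\ln^{-4}M)$. Therefore
$$\mathbb E\,F_r(y(U^{\rm all}))=\Omega(\ln^{-4}M).\tag{4}$$

For $\ell=\ell_0$, let $\Pi$ project onto the stems of all $(v,0,u)$ with $v\notin V_0$. These vertices have weight 1 in the weighting defined by $U^0$. So for good $G$,
$$\operatorname{tr}\Pi\bar\sigma(y(U^0))=O(MB/4^K+1/M)=O(1/M).$$
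By Lemma 7(2), $\mathbb E\operatorname{tr}\Pi\bar\sigma(y(U^{\rm all}))\le O(1/M)+\tilde O(T^2/B)$. Since $\|(I-\Pi)\psi_r\|^2=|V_0|/M$, we have $F_r\le2|V_0|/M+2\operatorname{tr}\Pi\bar\sigma$. Hence
$$\mathbb E\,F_r(y(U^{\rm all}))\le O(\ln^{-5}M)+\tilde O(T^2/B).\tag{5}$$

By Lemma 7(1), the left sides of (4) and (5) differ by $\tilde O(T^2/B)$. This proves the claim. Since $d\ge2$, the additive $\tilde O(n)$ terms are negligible, and $Q=\tilde\Omega(n\sqrt B)=\tilde\Omega(\delta^{-(d+4)/10})$. ∎

*Summary.* For local reversible chains in fixed dimension $d\ge2$, given one sample, the worst-case query cost of $|\pi\rangle$ has exponent $(d+4)/10$, and the Ulam–Galerkin hierarchy does not lower it. This does not contradict [1], whose additional assumptions we have dropped. It shows that locality cannot replace them.

The obstruction lies in the uniform averaging over cells. If cells were lumped with their equilibrium weights, the gaps would not decrease, and successive states would have overlap at least $2^{-d/2}$, because $\sum_{x\in I}\sqrt{\pi(x)}\ge\sqrt{\pi(I)}$. Given those chains, the multi-level scheme needs no smoothness.

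A classical sample costs $O(\delta^{-1}\log(1/\pi_*))$ queries, up to small error. So for $d\ge6$ and polylogarithmic $\log(1/\pi_*)$, the same exponent is optimal from a cold start. For $2\le d\le5$ we have not determined the cold-start exponent, which lies between $(d+4)/10$ and $1$. Our lower bound for $d=2$ uses diagonal moves.

## A Localization from Lemma 1

Let $\varrho=\lceil C\delta^{-1/2}\ln(2/\delta)\rceil$ and $N=(2\varrho+1)^d$, with $C$ large. By locality and the Poincaré inequality, each coordinate has variance at most $1/(2\delta)$ under $\pi$. So some cube with at most $N$ sites has probability at least $0.99$. The atypical sites in that cube have total probability at most $0.01$.

If $q<\|y-x_0\|_\infty$, the $(x_0,y)$ entry of $\Phi(D)$ vanishes. For typical $x_0$, Lemma 1 thus gives
$$\sqrt{\pi(y)}\le10\sqrt N\;2^{1-(\|y-x_0\|_\infty-1)\sqrt\delta}.$$
Let $W$ be the cube of radius $\varrho$ about $x_0$. The sum of this bound outside $W$ is at most $(C/\delta)^{O(1)}(\delta/2)^{C\ln2}$, which is below $\sqrt\kappa/6$ for large $C$.

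## B The amplitude in Lemma 2

Let $1_\Sigma$ be the projector onto $\Sigma$, and let $|\Sigma\rangle$ be the uniform superposition over $\Sigma$. Put
$$Z=\begin{pmatrix}(I-\mathrm{Swap})\mathcal V/\sqrt2\\ \sqrt\gamma\,1_\Sigma\end{pmatrix},\qquad Z^\dagger Z=I-D+\gamma1_\Sigma.$$
A linear combination of unitaries block-encodes $Z/2$ with $O(1)$ queries.

The odd function $\chi(t)=\sqrt\kappa\,t/(t^2+\kappa)$ is bounded by $1/2$ on the real line. It is analytic and bounded by 2 on $|\operatorname{Im}t|\le\sqrt\kappa/2$. Truncating its Chebyshev series on $[-2,2]$ at degree $\tilde O(\kappa^{-1/2})$ therefore gives negligible error. Applying it to the singular values of $Z^\dagger$ implements $\sqrt\kappa(Z^\dagger Z+\kappa)^{-1}Z^\dagger$.

Apply this operator to $(0,|\Sigma\rangle)$, and then apply $\Phi(D)/2$. The flagged vector is $|\pi\rangle$ times half of
$$\sqrt{\kappa\gamma}\,\langle\pi|(I-D+\gamma1_\Sigma+\kappa)^{-1}|\Sigma\rangle=\sqrt{\frac{\kappa\gamma}{|\Sigma|}}\sum_{x\in\Sigma}\frac{\sum_z\pi(z)\mathcal G(z,x)}{\sqrt{\pi(x)}}.$$
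Here $\mathcal G=(I-P+\gamma1_\Sigma+\kappa)^{-1}$ is the Green function of the walk with absorption. Since $\alpha(x)=\gamma\sum_z\pi(z)\mathcal G(z,x)$, equation (1) gives (2).

## C Random seeds in Lemma 3

Let $R$ attain the maximum in (3), and let $\beta(x)$ be the probability that $x\in\{Y_1,\dots,Y_R\}$. Then $\sum_x\beta(x)f(x)=\sqrt R\,\Psi$. Since $\beta f\le\sqrt{\mathrm{cap}}\le\sqrt{2\pi/\kappa}$, the sites outside $W$ contribute at most $1/4$. Each site of $W$ contributes at most 1, so $R\le(N+1)^2$.

Call $x$ *bad* if, with probability at least $1/4$, the mortal walk from $x$ returns to $x$ after discovering its $99R$-th site. We show that bad sites contribute little.

Fix a bad $x$, and let $\nu(y)$ be the probability that the mortal walk from $y$ visits $x$. The strong Markov property gives $\mathrm{cap}(x)\ge\mathrm{cap}(y)\nu(y)$, so $f(y)\ge\nu(y)f(x)$. If $Y'_j$ is the $j$-th site discovered from $x$, then $\mathbb E\,\nu(Y'_j)\ge1/4$ for all $j\le99R$. Hence
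$$\mathbb E\sum_{j\le99R}f(Y'_j)\ge\frac{99R}4f(x).$$

Now restart the stationary walk at the discovery of $Y_i$, where $i\le R$. The first $99R$ sites of the restarted walk lie among $Y_1,\dots,Y_{100R}$. By the definition of $\Psi$,
$$10\sqrt R\,\Psi\ \ge\ \mathbb E\sum_{j\le100R}f(Y_j)\ \ge\ \frac{99R}4\,\mathbb E[f(Y_i);\,Y_i\text{ bad}].$$
Summing over $i\le R$ shows that bad sites contribute at most $\frac{40}{99}\sqrt R\,\Psi$.

There are $L=O(\log(1/\kappa))$ powers of two $\gamma\in[\kappa,2]$. For one of them, the set $X$ of non-bad sites in $W$ with $\gamma\tau(x)\in[1,2)$ satisfies
$$\sum_{x\in X}\beta(x)f(x)\ge\frac{\sqrt R\,\Psi}{4L}.$$

Fix $x\in X$, and first allow absorption only at $x$. The walk from $x$ is absorbed with probability $\gamma\tau/(1+\gamma\tau)\ge1/2$. As $x$ is not bad, with probability at least $1/4$ it is absorbed before discovering $99R$ sites. So with probability at least $\beta(x)/4$, the stationary walk is absorbed at $x$ after visiting at most $100R$ sites.

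Choose a power of two $p\in(\frac1{400R},\frac1{200R}]$, for which there are $O(\log N)$ candidates. With probability at least $1/2$, none of the other visited sites lies in $\Sigma$. Thus $\mathbb E[\alpha(x);x\in\Sigma]\ge p\beta(x)/8$. By (2) and Cauchy–Schwarz,
$$\mathbb E\,\eta^2\ \ge\ \frac{\big(\mathbb E[\eta\sqrt{|\Sigma|}]\big)^2}{\mathbb E|\Sigma|}\ \ge\ \frac1{pN}\Big(\frac{p\sqrt R\,\Psi}{32\sqrt2\,L}\Big)^2=\Omega\Big(\frac{\Psi^2}{L^2N}\Big).$$

## D Growth of the capacity in Lemma 4

Let $e_A(y)$ be the probability that the mortal walk from $y$ avoids $A$. By reversibility, the stationary mortal walk spends expected time $\pi(y)e_A(y)/\kappa$ at $y$ before reaching $A$. This time is at most $\tau(y)$ times the probability of reaching $y$ before $A$. By (1), that probability is at least $\mathrm{cap}(y)e_A(y)$. Hence
$$\mathrm{cap}(A\cup\{y\})-\mathrm{cap}(A)\ge\mathrm{cap}(y)\,e_A(y)^2.\tag{6}$$

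Let $R$ be the largest integer in $[1,Q]$ such that the stationary walk, without death, sees at least $R$ sites during $[0,t_0]$ with probability at least $10^{-4}$.

Consider $j$ consecutive time windows of length $t_0$. Events separated by time $t$ have covariance at most $e^{-\delta t}$. So the number of windows containing at least $R$ sites has mean at least $10^{-4}j$ and variance $O(j)$. For a large absolute constant $j$, such a window exists with probability at least $0.995$. With $C_0=200j$, the mortal walk survives all these windows with probability at least $0.995$.

Thus $Y_R$ exists with probability at least $0.99$. By Markov's inequality, $\sum_{i\le R}f(Y_i)\le100\sqrt R\,\Psi$ with probability at least $0.99$. So with probability at least $0.98$,
$$\text{some }Y_i\text{ with }i\le R\text{ has }\ \mathrm{cap}(Y_i)\ge10^{-4}R/\Psi^2.\tag{7}$$

If $R=Q$, a single walk from $x_0\sim\pi$ with $s=Q$ proves the lemma.

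Suppose $R<Q$. By maximality of $R$ and Markov's inequality, with probability at least $0.97$ the sample is typical and the walk from it sees more than $R$ sites by time $t_0$ with probability at most $0.01$. Fix such an $x_0$. The law at time $t_0$ is within total variation $e^{-\delta t_0}/(2\sqrt{\pi(x_0)})\le0.01$ of $\pi$.

Consider in turn the walks with $s\in[2R,4R)$. There are at least $Q/R$ of them. Let $A'$ be the set seen by the earlier ones, and suppose $\mathrm{cap}(A')\le0.01$. Except with probability $0.02$, the next walk can be coupled to include the first $R$ sites of a stationary mortal walk started at time $t_0$.

The mortal walk visits a site with $e_{A'}<1/2$ with probability at most $2\,\mathrm{cap}(A')\le0.02$, by the strong Markov property. So by (6) and (7), the capacity increases by at least $R/(4\cdot10^4\Psi^2)$, except with probability $0.06$.

By Markov's inequality, with probability at least $0.88$ at most half of the walks are exceptions. Then $\mathrm{cap}(A)\ge\min\{0.01,\,Q/(8\cdot10^4\Psi^2)\}$.

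## E The embedding in Lemma 5

*Layout.* Call the last coordinate the layer. In layer 0, place the half-edges of $\Gamma$ along a Hamiltonian path of $\{0,\dots,m-1\}^{d-1}$. The half-edges of each vertex are consecutive and are joined along the path. Assign to each edge of $\Gamma$ its own domino $\{(2i,u),(2i+1,u)\}$ in this cross-section.

Any permutation of the cross-section is a product of at most $2dm$ rounds, each exchanging disjoint pairs of neighbors [16]. Using one layer per round, we obtain disjoint tracks that bring the two half-edges of each edge to its domino in layer $2dm$. The stem of a vertex is the first $m$ sites of one of its tracks.

The two tracks of an edge $e$ then continue upward in their domino. For $i=1,\dots,m$, they cross between layers $2dm+2i-2$ and $2dm+2i-1$ if $\xi_{e,i}=1$. Otherwise they go straight. In layer $2dm+2m<n$ their ends are joined by a *top edge*. We encode weightings so that $y_e=0$ when the heavier end enters the domino on the right. If the parities encode $w$, the heavier end then always arrives on the right of the top edge.

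The set of used sites does not depend on $\xi$. Attach each unused site to a touching site closer to this set. This forms a forest of depth less than $n$. The *territory* $\mathcal T_a$ of a vertex $a$ consists of its tracks and the trees attached to them.

*Conductances.* Tracks of $a$, and its connections in layer 0, have conductance $w(a)$. The top edge of $ab$ has conductance $\min\{w(a),w(b)\}$. A forest edge in $\mathcal T_a$ with $j$ sites beyond it has conductance $n^{-d-1}j\,w(a)$. Put $P(x,x')=c(x,x')/c(x)$, where $c(x)$ is the total conductance at $x$.

Divide the conductances at a site by the weight of its territory. The resulting numbers do not involve $w$. In particular, a top edge gives 1 at its left end and $1/2$ at its right end. We use these numbers to define $P_\xi$ for every $\xi$.

A bit of $\xi$ only redirects moves among four sites in one aligned block of side 2. This proves (1). Each bit can also be read with one query.

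*Stationary law and gap.* If the parities encode $w$, the chain is irreducible and reversible with $\pi\propto c$. Track sites of $a$ have $c(x)=\Theta(w(a))$, and its forest sites have total mass at most $2w(a)$. So $c(\mathcal T_a)=\Theta(n\,w(a))$, which gives the stated probabilities.

Write $\mathcal E(\varphi)=\sum c(x,x')(\varphi(x)-\varphi(x'))^2$, summed over edges. Each territory is a tree of diameter $O(n)$. Root it at a site $o_a$ in layer 0. The mass beyond any edge is $O(n)$ times the conductance of that edge. Cauchy–Schwarz along paths gives
$$\sum_a\sum_{x\in\mathcal T_a}c(x)(\varphi(x)-\varphi(o_a))^2=O(n^2)\mathcal E(\varphi),$$
$$\sum_{ab\in E}\min\{w(a),w(b)\}(\varphi(o_a)-\varphi(o_b))^2=O(n)\mathcal E(\varphi).$$
Hence $\min_t\sum_xc(x)(\varphi(x)-t)^2=O(n^2)(1+\mathcal C(w))\mathcal E(\varphi)$, proving (2).

*Sampling.* Run the lazy Metropolis chain on $\Gamma$ with target $\pi(\mathcal T_a)$, proposing each neighbor with probability $1/5$. Its gap is $\Omega(1/\mathcal C(w))$, so polylogarithmically many steps suffice. A step from $a$ to $b$ needs only the $O(n)$ bits on the edges at $a$ and $b$. The same bits determine $\pi$ conditioned on the final territory. This proves (3).

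## F The host and the Poincaré constant in Lemma 6

Include each edge of $H$ independently with probability $B/(2M)$. With probability $1-o(1)$, all degrees are at most $B$. A set $X$ with $|X|\le M/B$ spans at most $|X|/4$ edges in expectation. It spans more than $2|X|\ln M$ with probability at most $M^{-2|X|}$, so a union bound gives the sparsity property.

Now average over $H$ as well as $G$. Given the colors, $G[V_0]$ has independent edges with probability $\Delta\ell/(2M)$. Except with probability $M^{-\omega(1)}$, we have $M/(2\ell)\le|V_0|\le2M/\ell$. Then expected degrees are at most $\Delta$, and a set $X$ with $|X|\le|V_0|/2$ has expected boundary at least $\Delta|X|/8$.

Chernoff bounds give failure probabilities $e^{-\Delta/3}$ per vertex and $e^{-\Delta|X|/64}$ per set. So $G$ is good with probability $1-M^{-\omega(1)}$. Markov's inequality now supplies the host.

Let $G$ be good. Then $|U_v|=O(k\Delta)$ for $v\in V_0$. The vertices of $\Gamma_0$ outside $U^0$ have total weight at most $\sum_i2^{K-i}4^i\le2\cdot4^K$. Subdivision multiplies the total weight by $O(K)$, which gives the bound on $w(V)$.

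To bound $\mathcal C(w)$, route the weight of each vertex to a root as follows.

- A subdivision vertex first moves to the heavier end of its edge. The weights it meets are at least half its own.
- A vertex of $\Gamma_0$ outside $U^0$ moves up the tree and then to $(1,0,0)$. A node of height $i$ passes on weight $O(K4^i)$, through vertices of weight at least $4^i$.
- A vertex of $U_v$ moves to its root, through vertices of weight at least $4^K$.

All routes have polylogarithmic length. Each edge carries at most a polylogarithmic multiple of the smaller weight at its ends, and each root receives $\tilde O(4^K)$. By Cauchy–Schwarz, it remains to bound $4^K\min_t\sum_{v\in V_0}(\varphi_v-t)^2$, where $\varphi_v$ is the value at the root of $v$.

A graph with edge expansion at least 1 and degrees at most $2\Delta$ has Laplacian gap at least $1/(4\Delta)$ [17]. So this quantity is at most $4\Delta\cdot4^K\sum_{vv'\in G[V_0]}(\varphi_v-\varphi_{v'})^2$. Each such edge $vv'$ corresponds to a path of length $O(kK)$ in $\Gamma$, with weights at least $4^K$. Each edge of $\Gamma$ lies on at most $2\Delta$ of these paths. One more use of Cauchy–Schwarz completes the proof.

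## G The two comparisons in Lemma 7

Both parts use an analytic form of the Ehlich–Zeller argument [18].

**Proposition.** *Let $R\ge8$ and $\Lambda\ge\ln R$. Let $g$ be entire, real on the real axis, and bounded by $e^\Lambda$ on $|z|=R$. Suppose $g(l)\in[0,1]$ for all integers $1\le l\le R/2$. Then $|g(l)-g(1)|=O(l\Lambda^2/R)$ for these $l$.*

*Proof.* By Cauchy's estimates, the Taylor polynomial $\tilde g$ of degree $q=\lceil4\Lambda\rceil$ has error at most $e^\Lambda2^{-q}\le1/R$ on $|z|\le R/2$. Let $J=\lfloor R/2\rfloor$ and $\mu=\max_{[1,J]}|\tilde g'|$. Then $|\tilde g|\le2+\mu/2$ on $[1,J]$, and Markov's polynomial inequality gives $\mu\le2q^2(2+\mu/2)/(J-1)$. If $q^2\le(J-1)/2$, then $\mu\le8q^2/(J-1)$ and the claim follows. Otherwise the claim is trivial. ∎

A polynomial $F$ as in Lemma 7 is a sum of at most $(|E|+1)^T=e^{\tilde O(T)}$ Fourier characters. Each involves at most $T$ bits and has a coefficient of modulus at most 1.

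*Part 1.* Fix $r$. Each character, evaluated at $y(U^{\rm all})$, depends only on the edges of $G$ meeting a set $A$ of at most $2T$ host vertices. Let $q_J$ be the probability that these edges form exactly the set $J$.

For the moment, keep monochromatic edges with an arbitrary probability $t$. An edge set $J$ is contained in $G$ with probability $t^{|J|}\ell^{-\operatorname{rk}J}$, where $\operatorname{rk}J\le|J|$ is the size of a spanning forest. By inclusion–exclusion, $q_J$ is a polynomial in $t$ and $1/\ell$. Substituting $t=\theta z$ and $\ell=z$ gives a polynomial $q_J(z)$. The appearance of the cycle rank as the exponent of $z$ parallels [9].

Put $\lambda=2\ln M$ and $R=1/(4\lambda\theta)$. We claim that
$$\sum_J|q_J(z)|\le e^{(4\Delta+3)|A|}\qquad(|z|=R).\tag{8}$$

Generate the edges in three stages. The resulting formula for $q_J$ is polynomial in $t$ and $1/\ell$. It holds for all $t\in[0,1]$ and all positive integers $\ell$, and hence also for complex values. We bound the $\ell_1$ norm of the complex weights in each stage. Write $\zeta=2|t|=1/(2\lambda)$.

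First reveal the partition of $A$ by colors, one vertex at a time. With $j$ blocks present, the next vertex joins each with weight $1/z$ and opens a new one with weight $1-j/z$. Since $|A|\le R$, this stage contributes at most $3^{|A|}$.

Next reveal the edges inside $A$. Each host edge contributes at most $|t|+|1-t|\le1+\zeta$.

Finally, given the partition, the vertices $u\notin A$ are independent. Suppose $u$ has $n_u$ host neighbors in $A$, of which $n_{u,i}$ lie in block $i$. Its edges to $A$ have law
$$\mu_\emptyset+z^{-1}\sum_i(\mu_i-\mu_\emptyset).$$
Here $\mu_\emptyset$ is the point mass on the empty set, and $\mu_i$ keeps each host edge to block $i$ with weight $t$. Since $\|\mu_i-\mu_\emptyset\|_1\le(1+\zeta)^{n_{u,i}}-1$, the norm of this law is at most
$$1+\big((1+\zeta)^{n_u}-1\big)/R.$$

If $n_u\le2\lambda$, this is at most $1+4\theta n_u$. As $\sum_un_u\le B|A|$, these vertices together contribute at most $e^{4\Delta|A|}$.

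Each remaining vertex contributes at most $(1+\zeta)^{n_u}$. There are at most $|A|$ of them. Otherwise $A$ and $|A|$ of them would span more than $2\lambda|A|$ edges on $2|A|\le M/B$ vertices, contradicting Lemma 6. So $A$ and these vertices span at most $2\lambda|A|$ edges. Together with the second stage they contribute at most $(1+\zeta)^{2\lambda|A|}\le e^{|A|}$. This proves (8).

Consequently $\mathbb E\,F_r(y(U^{\rm all}))$ extends to a polynomial in $z$ bounded by $e^{\tilde O(T)}$ on $|z|=R$, where $R=\tilde\Theta(B)$. It lies in $[0,1]$ at the positive integers up to $R/2$. The Proposition with $l=\ell_0$ proves Part 1.

*Part 2.* This is a bound of fractional block sensitivity type [19]. Let $Z$ be the set of bits on which $y(U^{\rm all})$ and $y(U^0)$ differ.

Fix $v\notin V_0$ and $i\ge1$. For $(v,i,u)$ to lie in $U_v$, the last $2k-i$ bits of $r_v$ must match those of $u$. Independently, $G$ must contain one of at most $2^{2k-i}$ specified host edges. The probability of both is at most $\theta\ell_0$. For $i=0$ the probability is $1/B\le\theta\ell_0$. Thus each bit lies in $Z$ with probability at most $\varepsilon=2\theta\ell_0$.

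Let $g(l)$ be the expected value of $F$ at $y(U^0)$, after flipping the union of $l-1$ independent copies of $Z$. Write each character as a signed product of factors $2\cdot\mathbf 1[\text{bit }e\text{ is not flipped}]-1$, and expand. This gives
$$g(l)=\sum_{|I|\le T}b_I(1-\varepsilon_I)^{l-1},\qquad \sum_I|b_I|\le3^T(|E|+1)^T,$$
where $\varepsilon_I=\Pr(Z\cap I\ne\emptyset)\le T\varepsilon\le1/2$.

This formula defines an entire function. On $|z|=1/\varepsilon$ each factor $(1-\varepsilon_I)^{z-1}$ has modulus at most $e^{4T}$. The Proposition gives $|g(2)-g(1)|=\tilde O(T^2\varepsilon)=\tilde O(T^2/B)$, which is Part 2.
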